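# A Short Convergence Proof for Continuous-time Distributed Convex Optimization with Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Liu, Qiu and Xie (2014). The theorem concerns nodes on a fixed, connected, undirected graph, with differentiable strictly convex costs and a common compact convex constraint set. It states that a continuous-time protocol combining averaging, projection and gradient descent drives every node to the constrained minimizer, provided that the gradient gain is positive, continuous, vanishing and non-integrable. The proof uses one Lyapunov function and one nested family of compact sets. A single estimate then gives both global existence and convergence, with no separate analysis of feasibility or consensus and no passage to subsequences.

**Keywords:** Convex Optimization; Set Constraint; Multi-agent System; Penalty Function; Lyapunov Function.

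## 1. INTRODUCTION

In distributed optimization, the nodes of a network minimize a sum of private costs while communicating only with their neighbors. A basic method is to alternate local averaging with local gradient steps; see Nedic and Ozdaglar (2009) and, for set constraints, Nedic et al. (2010).

Liu et al. (2014) proposed a continuous-time protocol of this kind and proved convergence without requiring the gradient gain to be square integrable. Their proof treats feasibility by Dini derivatives and a comparison principle, and consensus by the Laplacian spectrum. Optimality then requires separate arguments for the lower and upper limits of the error. Qiu et al. (2016) considered a subgradient version. Wang and Ren (2016) studied discrete time, and Lin et al. (2017) allowed switching graphs and nonidentical sets, with particular state-dependent gains. The last two papers also establish consensus before optimality.

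A shorter route comes from hierarchical minimization. Distributed gradient descent is known to be a penalty method (Yuan et al. (2016), Li et al. (2017)), and the protocol can be written as $\dot z=-\nabla\Psi(z)-\alpha(t)\nabla\Phi(z)$ with $\Psi,\Phi$ convex. Cabot (2004) proved that, in finite dimension and under suitable hypotheses, such flows approach the minimizers of $\Phi$ over $\arg\min\Psi$. See also Baillon and Cominetti (2001), Attouch and Czarnecki (2010, Section 5) and Attouch et al. (2018). Up to their standing hypotheses, these more general results contain the convergence statement, and they are the closest earlier work. The argument of Baillon and Cominetti, as adapted by Attouch and Czarnecki, bounds the trajectory, finds a sequence of times along which the error vanishes, and then passes to all times.

In this paper we apply compactness to fixed sublevel sets of the penalized cost instead of to the trajectory. Existence for all time, boundedness and convergence then follow from one inequality, (11) below. We use none of the convergence results above.

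The ingredients are classical. The dissipation inequality (7) is of the type used by Attouch and Czarnecki (2010, Section 3). The shrinking of penalized sublevel sets underlies exterior penalty methods (Fiacco and McCormick (1968)). Trapping an orbit in a ball around a small sublevel set comes from the subgradient method (Shor (1985)), and Wang and Ren (2016) apply it to the network average once consensus is known. Our contribution is to apply the trap to the penalized cost on the whole state space, where it needs no prior information about the trajectory.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. For a nonempty closed convex set $\mathcal C$, the point of $\mathcal C$ nearest to $x$ is $P_{\mathcal C}(x)$, and $|x|_{\mathcal C}=|x-P_{\mathcal C}(x)|$. The indices $i,j$ run over $1,\dots,n$.

## 2. PRELIMINARIES

This section collects the background used in the proof.

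### 2.1 Graph Theory

An undirected graph on $n$ nodes is described by weights $a_{i,j}=a_{j,i}\ge0$, with an edge wherever $a_{i,j}>0$. It is connected if any two nodes are joined by a path. For $x_1,\dots,x_n,y\in\mathbb R^m$, exchanging $i$ with $j$ and averaging gives

$$\sum_{i,j}a_{i,j}\langle x_i-y,\,x_i-x_j\rangle=\frac12\sum_{i,j}a_{i,j}|x_i-x_j|^2. \tag{1}$$

### 2.2 Convex Analysis

A differentiable convex function $f:\mathbb R^m\to\mathbb R$ satisfies

$$\langle x-y,\nabla f(x)\rangle\ge f(x)-f(y). \tag{2}$$

Its gradient is continuous, and so is the projection onto a nonempty closed convex set (Rockafellar (1970)). We include the proof of the following standard fact.

**Lemma 1.** If $\mathcal C\subset\mathbb R^m$ is closed and convex, $y\in\mathcal C$ and $x\in\mathbb R^m$, then

$$\langle x-y,\,x-P_{\mathcal C}(x)\rangle\ge|x|_{\mathcal C}^2. \tag{3}$$

**Proof.** Let $p=P_{\mathcal C}(x)$. On $[0,1]$, the function $s\mapsto|x-p-s(y-p)|^2$ is smallest at $0$. Its derivative there, $2\langle p-y,x-p\rangle$, is therefore nonnegative. Now write $x-y=(x-p)+(p-y)$. ∎

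### 2.3 Differential Equations

We use Peano's theorem with continuation (Hartman (1964, Chapter II)). If $h:[0,\infty)\times\mathbb R^N\to\mathbb R^N$ is continuous, then $\dot z=h(t,z)$ has a solution from every initial state. Every solution extends to a maximal one, and a bounded maximal solution is defined on all of $[0,\infty)$.

## 3. PROBLEM STATEMENT

The nodes are to solve

$$\min_{x\in\mathcal X}\;F(x)=\sum_i f_i(x). \tag{4}$$

Node $i$ holds a state $x_i\in\mathbb R^m$ and follows the protocol of Liu et al. (2014):

$$\dot x_i=\sum_j a_{i,j}(x_j-x_i)-\alpha(t)\nabla f_i(x_i)+P_{\mathcal X}(x_i)-x_i. \tag{5}$$

The assumptions are those of that paper.

**A1:** The nonempty set $\mathcal X\subset\mathbb R^m$ is compact and convex.

**A2:** Each $f_i:\mathbb R^m\to\mathbb R$ is differentiable and strictly convex.

**A3:** The graph is fixed, undirected and connected.

**A4:** The gain $\alpha:[0,\infty)\to(0,\infty)$ is continuous, $\lim_{t\to\infty}\alpha(t)=0$, and $\int_0^\infty\alpha(t)\,dt=\infty$.

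By A1 and A2, problem (4) has exactly one solution, denoted by $x^*$.

## 4. CONVERGENCE ANALYSIS

The following is Theorem 6 of Liu et al. (2014), with global existence included in the statement.

**Theorem 2.** Under A1–A4, for any initial states, every maximal solution of (5) is defined on $[0,\infty)$ and satisfies $\lim_{t\to\infty}x_i(t)=x^*$ for all $i$.

The proof has three steps: a dissipation inequality, shrinking sublevel sets, and convergence to the optimal point. Write $z=(x_1,\dots,x_n)$ and $z^*=(x^*,\dots,x^*)$. Define the error, the cost gap and the penalty by

$$
\begin{aligned}
V(z)&=\frac12\sum_i|x_i-x^*|^2,\\
G(z)&=\sum_i\big(f_i(x_i)-f_i(x^*)\big),\\
Q(z)&=\frac12\sum_{i,j}a_{i,j}|x_i-x_j|^2+\sum_i|x_i|_{\mathcal X}^2.
\end{aligned}\tag{6}
$$

### 4.1 Dissipation inequality

Let $z(t)$ be a maximal solution and put $v(t)=V(z(t))$. Take the inner product of (5) with $x_i-x^*$ and sum over $i$. By (1), (2) and (3) with $y=x^*$,

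$$\dot v\le-Q(z)-\alpha(t)G(z). \tag{7}$$

### 4.2 Shrinking sublevel sets

For $\varepsilon>0$, let

$$K_\varepsilon=\{z:\;G(z)+Q(z)/\varepsilon\le\varepsilon\}. \tag{8}$$

This set is closed and contains $z^*$. It is also bounded. Indeed, $G$ is bounded below by an affine function by (2), whereas $Q$ grows quadratically in $|z|$ because $|x_i|_{\mathcal X}\ge|x_i-x^*|-\operatorname{diam}\mathcal X$. Hence $R(\varepsilon)=\max_{K_\varepsilon}V$ is finite.

Since $Q\ge0$, the sets $K_\varepsilon$ decrease as $\varepsilon\downarrow0$. A point $z$ lying in all of them has $Q(z)=0$ and $G(z)\le0$. By connectedness, the first condition gives $x_1=\dots=x_n\in\mathcal X$. The second then reads $F(x_1)\le F(x^*)$, so $z=z^*$.

For each $\delta>0$, the nested compact sets $K_\varepsilon\cap\{V\ge\delta\}$ thus have empty intersection, so they are empty for small $\varepsilon$. That is,

$$\lim_{\varepsilon\downarrow0}R(\varepsilon)=0. \tag{9}$$

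### 4.3 Optimal point convergence

Suppose that $\alpha\le\varepsilon$ on $[T,\infty)$. At any time $t\ge T$ with $v(t)>R(\varepsilon)$, the state lies outside $K_\varepsilon$. So (7) and $Q\ge0$ give

$$\dot v\le-\alpha\,(G+Q/\varepsilon)<-\varepsilon\alpha. \tag{10}$$

Consequently, for all $t\ge T$ in the interval of existence,

$$v(t)\le\max\Big\{R(\varepsilon),\;v(T)-\varepsilon\int_T^t\alpha(s)\,ds\Big\}. \tag{11}$$

To check this, let $v(t)>R(\varepsilon)$. Then $v>R(\varepsilon)$ throughout $[T,t]$. Otherwise there would be a last time in $[T,t]$ with $v\le R(\varepsilon)$, after which $v$ would decrease by (10), giving $v(t)\le R(\varepsilon)$. Hence (10) can be integrated over $[T,t]$, which proves (11).

First take $T=0$ and $\varepsilon=\sup\alpha$, which is finite by A4. Then (11) shows that the solution is bounded, so it is defined on $[0,\infty)$.

Now take any $\varepsilon>0$, and choose $T$ with $\alpha\le\varepsilon$ on $[T,\infty)$. The integral in (11) diverges, so $\limsup_{t\to\infty}v(t)\le R(\varepsilon)$. By (9), $v(t)\to0$. This proves Theorem 2. ∎

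## 5. APPLICATION TO DIRECTED GRAPHS AND NONIDENTICAL SETS

Liu et al. (2014) name directed graphs and node-dependent constraints as topics for further study. Results in these directions, for related algorithms, appear in Wang and Ren (2016) and Lin et al. (2017). Section 4 never represents (5) as a gradient flow, and it covers both situations after a change of weights.

Let the fixed weights $a_{i,j}\ge0$ describe a strongly connected directed graph. Let $w_1,\dots,w_n>0$ satisfy

$$w_i\sum_j a_{i,j}=\sum_j w_j a_{j,i}\quad\text{for all }i. \tag{12}$$

Such numbers exist by the Perron–Frobenius theorem. For a weight-balanced graph one can take $w_i=1$.

**Corollary 3.** Consider such a graph, and assume A4. Let $\mathcal X_1,\dots,\mathcal X_n$ be compact convex sets with nonempty intersection. Let the $f_i$ be convex and differentiable on $\mathbb R^m$, and suppose that $\sum_i w_if_i$ has a unique minimizer $x^*$ on $\bigcap_i\mathcal X_i$. If node $i$ follows (5) with $\mathcal X_i$ in place of $\mathcal X$, then every maximal solution is defined on $[0,\infty)$, and $x_i(t)\to x^*$ for all $i$.

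**Proof.** In (6), multiply each summand by $w_i$ and replace $|x_i|_{\mathcal X}$ by $|x_i|_{\mathcal X_i}$. Multiply the identity

$$2\langle x_i-x^*,x_i-x_j\rangle=|x_i-x_j|^2+|x_i-x^*|^2-|x_j-x^*|^2$$

by $w_ia_{i,j}$ and sum over $i,j$. The last two terms cancel by (12). Thus (1) holds for $y=x^*$ with the weights $w_ia_{i,j}$, and (7) follows as before.

The sets $K_\varepsilon$ remain compact because every $\mathcal X_i$ is bounded. By strong connectivity, $Q(z)=0$ forces $x_1=\dots=x_n\in\bigcap_i\mathcal X_i$, and then $G(z)\le0$ forces $z=z^*$. Hence (9) holds, and Section 4.3 applies unchanged. ∎

## 6. CONCLUSION

We have proved the theorem of Liu, Qiu and Xie under its original assumptions A1–A4. Once the gain stays below $\varepsilon$, the error decreases at rate at least $\varepsilon\alpha(t)$ outside a ball around the optimum, and this ball shrinks to a point as $\varepsilon\downarrow0$. Feasibility and consensus follow from convergence and need no proofs of their own. The same argument applies to fixed strongly connected digraphs and nonidentical compact convex sets, provided that the weighted cost has a unique minimizer on their intersection. It uses connectivity at every instant, so it does not cover graphs that are only jointly connected over time.

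## REFERENCES

Attouch, H., Cabot, A., and Czarnecki, M.-O. (2018). Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. *Transactions of the American Mathematical Society*, 370(2), 755–790.

Attouch, H. and Czarnecki, M.-O. (2010). Asymptotic behavior of coupled dynamical systems with multiscale aspects. *Journal of Differential Equations*, 248(6), 1315–1344. arXiv:0904.0397.

Baillon, J.-B. and Cominetti, R. (2001). A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming. *Journal of Functional Analysis*, 187(2), 263–273.

Cabot, A. (2004). The steepest descent dynamical system with control. Applications to constrained minimization. *ESAIM: Control, Optimisation and Calculus of Variations*, 10(2), 243–258.

Fiacco, A.V. and McCormick, G.P. (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York.

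Hartman, P. (1964). *Ordinary Differential Equations*. Wiley, New York.

Li, H., Fang, C., and Lin, Z. (2017). Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization. arXiv:1711.10802.

Lin, P., Ren, W., Yang, C., and Gui, W. (2017). Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes. arXiv:1703.08898.

Liu, S., Qiu, Z., and Xie, L. (2014). Continuous-time distributed convex optimization with set constraints. In *Preprints of the 19th IFAC World Congress*. Cape Town, South Africa.

Nedic, A. and Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1), 48–61.

Nedic, A., Ozdaglar, A., and Parrilo, P.A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55(4), 922–938.

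Qiu, Z., Liu, S., and Xie, L. (2016). Distributed constrained optimal consensus of multi-agent systems. *Automatica*, 68, 209–215.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.

Shor, N.Z. (1985). *Minimization Methods for Non-Differentiable Functions*. Springer, Berlin.

Wang, P. and Ren, W. (2016). Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048.

Yuan, K., Ling, Q., and Yin, W. (2016). On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 26(3), 1835–1854.
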